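# Shrinkage and the Efficiency Frontier for the Dynamic Panel Data Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Barbosa and Moreira (2017) rank three rotation-invariant estimators of the short Gaussian dynamic panel with fixed effects. In this paper, we drop invariance and characterize the efficiency that can be achieved. The problem is asymptotically equivalent to estimating $N$ normal means under squared error loss. Any estimator of the fixed effects yields uniformly valid inference on the autoregressive coefficient, with precision determined by its loss. Conversely, every uniformly valid procedure is matched or beaten, at all configurations of the effects at once, by one of this form. The equivalence holds in the linear model of Chamberlain and Moreira (2009), which allows covariates, heteroskedasticity over time, and factors.

We give three applications. First, one can close a fraction $\gamma$ of the gap between the invariant likelihood and perfect prediction of the effects on a fraction $(1-\gamma)^{N/2+o(N)}$ of all configurations, and on no more. Second, we find the efficiency bound for stationary ergodic effects, and a single estimator attaining it for all such processes. Third, conditioning on the first observation loses nothing relative to treating the unobserved initial conditions as incidental parameters.

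## 1 Introduction

Barbosa and Moreira (2017) study a Gaussian dynamic panel with fixed effects and few periods. They show that the estimator of Lancaster (2002) is less efficient than the maximum invariant likelihood estimator (MILE) of Moreira (2009). They then improve on MILE by conditioning on the first observations. This improvement requires a smaller group of rotations, which suggests that the efficiency bound is partly a product of the symmetry imposed. How far can such improvements go, and what can be achieved with no symmetry at all?

Existing answers are partial. When $T\to\infty$, Hahn and Kuersteiner (2002) and Bai (2013, 2024) obtain bounds attained by likelihood-based methods. For fixed $T$, Alvarez and Arellano (2022) and Kruiniger (2026) work with Gaussian quasi-likelihoods. Lindsay (1985), Bickel and Klaassen (1986), and van der Vaart (1988) gain efficiency by estimating the distribution of the incidental parameters; see Park, Sickles, and Simar (2007) for dynamic panels. The resulting bounds concern i.i.d. effects or symmetric estimators. Pfanzagl (1993) and Strasser (1996) examine their status when the effects are fixed. To our knowledge, none of this work determines what an unrestricted procedure can achieve by exploiting, for example, the location, industry, or size rank of a firm.

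In this paper, we solve the unrestricted problem. We ask only that the $t$-ratio be asymptotically standard normal, uniformly in the fixed effects. In the dynamic panel, the attainable inverse asymptotic variances take the form
$$
\mathcal E_0+\kappa(\lambda-r).
$$
Here $\mathcal E_0$ and $\kappa$ are known functions of $(\rho,T)$, and $\lambda$ is the mean square of the standardized effects $\mu$. The term $r$ is the average squared error of an estimator of $\mu$ based on one draw from $N(\mu,I_N)$. Every estimator of normal means delivers at least this precision, and every valid procedure is dominated by one obtained in this way. We impose no independence, exchangeability, or Lindeberg condition on the effects or initial observations.

Several ingredients are borrowed. Placing a prediction of the effect inside a conditional score is Lindsay's idea. Splitting a normal observation by adding and subtracting noise is used by Nemirovski (2000) and Oliveira, Lei, and Tibshirani (2021). Rounding a preliminary estimator is Le Cam's device. The converse uses concentration of the inner product of two posterior draws, a theme of Barbier (2019). We derive the version we need from Bochner's identity, as used in Villani (2000). Our contribution is the equivalence and the bounds that follow from it.

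The paper proceeds as follows. Section 2 writes the known scores in shrinkage form. Section 3 introduces the general model. Section 4 states the efficiency bound. Section 5 attains it and gives the complete class theorem. Section 6 contains the applications, and Section 7 concludes. Proofs are in the Appendix.

## 2 The Model and the Shrinkage Form of the Scores

Consider
$$
y_{i,t+1}=\rho y_{i,t}+\eta_i+\sigma u_{i,t},\qquad i=1,\dots,N;\ t=1,\dots,T, \tag{1}
$$
where $T\ge2$ is fixed and the $u_{i,t}$ are i.i.d. $N(0,1)$. The effects $\eta_i$ and the first observations $y_1=(y_{1,1},\dots,y_{N,1})'$ are treated as constants.

Let $z_i=(y_{i,2}-y_{i,1},\dots,y_{i,T+1}-y_{i,1})'$. Let $J_T$ be the lag matrix, $D=I_T-\rho J_T$, and $F=J_TD^{-1}$. Complete $v=1_T/\sqrt T$ to an orthogonal matrix $[v:Q]$. Then
$$
s_i=\frac{v'Dz_i}{\sigma}\sim N(\mu_i,1),\qquad w_i=\frac{Q'Dz_i}{\sigma}\sim N(0,I_{T-1}),\qquad \mu_i=\frac{\sqrt T\,(\eta_i-(1-\rho)y_{i,1})}{\sigma}, \tag{2}
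$$
and all the $s_i$ and $w_i$ are independent.

Put $f=v'Fv$, $a=Q'Fv$, $b=Q'F'v$, and $G=Q'FQ$, so that $\operatorname{tr}G=-f$. For $m\in\mathbb R^N$, define
$$
U(m)=\sum_{i=1}^N\Big[w_i'\Big(G+\frac{f}{T-1}I\Big)w_i+w_i'\big(as_i+b(s_i-m_i)\big)\Big].
$$
This has mean zero given $s$ whenever $m$ is a function of $s$. Substituting (2) in the concentrated scores of Barbosa and Moreira (2017, Section 4) gives, for Lancaster's estimator and MILE,
$$
S_N^L=\frac{U(s)}{\sum_i\|w_i\|^2},\qquad S_N^M=\frac{T-1}{T}\,\frac{U(m^{JS})}{\sum_i\|w_i\|^2},\qquad m^{JS}=\Big(1-\frac{\sum_i\|w_i\|^2}{(T-1)\|s\|^2}\Big)s .
$$
Thus Lancaster's score estimates $\mu$ without shrinkage, as Zhang (2026, Theorem 2) also observes. MILE uses the James–Stein estimator, up to degrees of freedom. We will show that all efficiency gains arise from the choice of $m$.

## 3 The Linear Model and Valid Inference

Let $y_i\in\mathbb R^T$ be outcomes and $x_i\in\mathbb R^K$ fixed covariates. The structural parameter $\theta$ lies in an open set $\Theta\subset\mathbb R^p$, and its first coordinate is $\rho$. We assume that
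$$
\begin{pmatrix}s_i(\theta)\\ w_i(\theta)\end{pmatrix}\equiv A(\theta)y_i-C(\theta)x_i\sim N\left(\begin{pmatrix}\mu_i\\0\end{pmatrix},I_T\right), \tag{3}
$$
independently over $i$. The $\mu_i\in\mathbb R^J$, with $J<T$, are incidental parameters. The matrices $A$ and $C$ are twice continuously differentiable, and $A$ is invertible.

The model $Y=X\mathsf a(\theta)+\tau\mathsf b(\theta)+U\mathsf c(\theta)$ of Chamberlain and Moreira (2009), with $\mathsf b$ and $\mathsf c$ of full rank, takes this form locally in $\theta$ after whitening and rotating its rows. Model (2) is the case $J=1$ and $C=0$, with $X=y_1$ or with $X$ absent.

We stack rows into matrices $s$, $\mu$, and $X$. We write $N_Z$ for the projection on the columns of $Z$, $M_Z=I-N_Z$, and $\|\cdot\|$ for the Frobenius norm. Define
$$
\Gamma=\frac{[\mu:X]'[\mu:X]}{N},\qquad \Lambda=\frac{\mu'M_X\mu}{N},\qquad \bar R=\Lambda(I_J+\Lambda)^{-1}.
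$$
For a direction $h\in\mathbb R^p$, partition
$$
-(\partial_hA)A^{-1}=\begin{pmatrix}f_h&b_h'\\ a_h&G_h\end{pmatrix}
$$
conformably with (3). Let $L_h$ be the last $T-J$ rows of $\partial_hC-(\partial_hA)A^{-1}C$. For a $J\times J$ matrix $R\ge0$, define the symmetric matrix $\mathcal I(R)$ and the number $\mathcal E(R)$ by
$$
h'\mathcal I(R)h=\tfrac12\|G_h+G_h'\|^2+\|a_h+b_h\|^2+\frac1N\sum_i\|a_h\mu_i+L_hx_i\|^2-\operatorname{tr}(b_hRb_h'), \tag{4}
$$
$$
\mathcal E(R)=\inf\{h'\mathcal I(R)h:h_1=1\}.
$$
Both also depend on $(\theta,\Gamma)$, and both decrease in $R$. When $\mathcal I(R)$ is positive definite, $\mathcal E(R)=1/(\mathcal I(R)^{-1})_{11}$.

The *design* consists of $X$ and any other known constants, such as first observations or locations. Fix a relatively open set $\mathcal S$ of pairs $(\theta,\Gamma)$. A sequence of parameters and designs is *regular* if $(\theta_N,\Gamma_N)$ stays in a compact subset of $\mathcal S$. A statement that holds along all regular sequences therefore holds uniformly on such subsets. We maintain the following identification condition.

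**Assumption I:** On $\mathcal S$, the matrices $X'X/N$ and $\mathcal I(\bar R)$ are positive definite. Some estimator satisfies $\check\theta-\theta_N=O_p(N^{-1/2})$ along every regular sequence.

A procedure $(\hat\rho,\hat V)$, possibly randomized and with $\hat V>0$, is *valid* if
$$
\sqrt N(\hat\rho-\rho_N)/\hat V^{1/2}\to_d N(0,1)\quad\text{along every regular sequence.}
$$

**Lemma 1:** In model (2), let $\theta=(\rho,\sigma)$ and let $\Theta$ have compact closure in $\mathbb R\times(0,\infty)$. Put $\lambda=\|\mu\|^2/N$.

(A) We have
$$
\mathcal E(r)=\mathcal E_0+\kappa(\lambda-r),\qquad \mathcal E_0=\operatorname{tr}(FF')-\frac{2T}{T-1}f^2,\qquad \kappa=\|a\|^2>0. \tag{5}
$$
Moreover, $\mathcal E_0\ge0$, with equality if and only if $T=2$ or $\rho=1$.

(B) Assumption I holds on the set where $\mathcal E_0+\lambda>0$ (and $X'X/N>0$ if $X$ is present).

With $X=y_1$, the number $\mathcal E(\bar R)$ is $T$ times the Schur complement for $\rho$ in Lemma 6 of Barbosa and Moreira (2017). It is therefore the precision of the conditional MILE. With $X$ absent, it is the precision of the differenced MILE. Their ranking of the two estimators is the inequality $\Lambda\le\lambda$.

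## 4 An Efficiency Bound without Invariance

A *rule* $d$ maps $s$ to a matrix with $N$ rows. It may depend on the design and may be randomized. We measure its performance in the normal means problem $s_i\sim N(\mu_i,I_J)$ by the second moments of $\mu$ that it leaves unexplained:
$$
R(d)=\frac{\mu'M_{[s:X:d(s)]}\,\mu}{N}.
$$
If $d(s)$ is an estimator of $\mu$, then $R(d)$ is at most its *loss matrix* $(d-\mu)'(d-\mu)/N$. Comparison with the linear fit $N_X\mu+M_Xs\bar R$ shows that every rule satisfies
$$
R(d)\le\bar R+o_p(1). \tag{6}
$$

**Theorem 2:** Let $\mu$ be drawn from an arbitrary distribution $\Pi_N$ under which $(\theta_N,\Gamma)$ stays in a fixed compact subset of $\mathcal S$. Let $s=s(\theta_N)$ and $m=E[\mu\mid s]$.

(A) The loss matrix of $m$ equals $R(m)+o_p(1)$.

(B) Every valid procedure satisfies
$$
1/\hat V\le\mathcal E(R(m))+o_p(1).
$$

(C) If $J=1$, part (B) also holds for conservative procedures. These are procedures whose $t$-ratio $Z_N$ satisfies $\limsup\Pr(|Z_N|>z)\le2\Phi(-z)$ for all $z>0$ along regular sequences.

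The distributions $\Pi_N$ may have any dependence across units. They need not converge, and $R(m)$ may remain random in the limit.

The bound has a simple explanation. A small change $h$ in $\theta$ shifts the conditional mean of $w_i$ by approximately $(a_h+b_h)s_i-b_h\mu_i+L_hx_i$. Only the part of this shift that can be predicted from $s$ is detectable. The proof shows that the remainder, $-b_h(\mu_i-m_i)$, has a vanishing effect on the distribution of the data for every $\Pi_N$.

## 5 Attaining the Bound and a Complete Class of Procedures

Let $\mathcal G$ be the set of points of $\Theta$ on the lattice $(\sqrt N\log N)^{-1}\mathbb Z^p$, and let $[\theta]$ be the point of $\mathcal G$ nearest to $\theta$. Take any rules $d=(d_\vartheta)_{\vartheta\in\mathcal G}$, each with $O(N^{1/4})$ columns. The rules need only be measurable, and they may all be the same.

Let $c(\theta_0,\theta_1)$ be the upper left $J\times J$ block of $A(\theta_0)A(\theta_1)^{-1}$. Let $l(\theta_0,\theta_1)$ be the first $J$ rows of $A(\theta_0)A(\theta_1)^{-1}C(\theta_1)-C(\theta_0)$. Put $\ell_N=\log N/\sqrt N$ and $\epsilon_N=N^{-1/3}$. The estimator has four steps.

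1. Round $\check\theta$ to the nearest point $\tilde\theta$ of $\ell_N(\mathbb Z^p+\upsilon)$, where $\upsilon$ is independent and uniform on $[0,1]^p$. Put $\tilde s=s(\tilde\theta)$ and $\tilde w=w(\tilde\theta)$.

2. Draw an independent standard normal $N\times J$ matrix $\zeta$. Put $s^+=\tilde s+\epsilon_N\zeta$ and $s^-=\tilde s-\zeta/\epsilon_N$.

3. For each $\vartheta\in\mathcal G$ within $\sqrt p\,\ell_N$ of $\tilde\theta$, put $s_i^\vartheta=c(\tilde\theta,\vartheta)^{-1}(s_i^+-l(\tilde\theta,\vartheta)x_i)$. Let $P$ project on the columns of $s^+$, $X$, and all the $d_\vartheta(s^\vartheta)$. Put $\hat m=Ps^-$.

4. With coefficients evaluated at $\tilde\theta$, put $g_{i,h}=(a_h+b_h)\tilde s_i-b_h\hat m_i+L_hx_i$. Define a vector $S$ and a symmetric matrix $\hat{\mathcal I}$ by
$$
h'S=\sum_i\big[\tilde w_i'G_h\tilde w_i-\operatorname{tr}G_h+\tilde w_i'g_{i,h}\big],\qquad h'\hat{\mathcal I}h=\tfrac12\|G_h+G_h'\|^2+\frac1N\sum_i\|g_{i,h}\|^2 .
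$$
Let $\hat\rho_d$ be the first coordinate of $\tilde\theta+(N\hat{\mathcal I})^{-1}S$, and let $\hat V_d=(\hat{\mathcal I}^{-1})_{11}$.

When a step is undefined, an event of vanishing probability, the output is arbitrary.

To compare precisions that may be random, write $W_N\preceq W_N'$ if, along every regular sequence and for every $\varepsilon>0$,
$$
\limsup_N\ \sup_x\ \big[\Pr(W_N>x)-\Pr(W_N'>x-\varepsilon)\big]\le0 .
$$
For quantities with constant probability limits, this is the usual inequality between the limits.

**Theorem 3:** (A) For any rules $d$, the procedure $(\hat\rho_d,\hat V_d)$ is valid.

(B) We have $\mathcal E(R(d_{[\theta]}))\preceq1/\hat V_d$. In particular, $1/\hat V_d\ge\mathcal E(\bar R)-o_p(1)$.

(C) In the setting of Theorem 2, the choice $d_\vartheta=m$ gives $1/\hat V_d=\mathcal E(R(m))+o_p(1)$.

A badly chosen rule therefore costs neither validity nor first-order efficiency relative to the invariant likelihood. Several rules can be combined by listing their columns together. The next result shows that there is no other source of efficiency.

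**Theorem 4:** For every valid procedure $(\hat\rho,\hat V)$, there are randomized estimators $d_\vartheta$ of $\mu$ in the normal means problem such that (i) the loss matrix of $d_{[\theta]}$ is $R(d_{[\theta]})+o_p(1)$ along regular sequences; and (ii)
$$
1/\hat V\ \preceq\ \mathcal E\big(R(d_{[\theta]})\big)\ \preceq\ 1/\hat V_d .
$$

Theorem 4 involves no distribution for the effects. One procedure $(\hat\rho_d,\hat V_d)$ is at least as precise as the given one along every regular sequence of structural parameters, fixed effects, and initial observations. Together, Theorems 3 and 4 identify the efficiency frontier for $\rho$ with the loss frontier for normal means.

## 6 Invariance, Random Effects, and Initial Conditions

We now return to the dynamic panel.

### 6.1 The Cost of Invariance

Fix $\theta$ and $\Lambda>0$. An orbit of the rotations that preserve $X$ is a sphere
$$
\mathcal O_N=\{\mu:N_X\mu=\mu^0,\ \|M_X\mu\|^2=N\Lambda\}.
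$$
Suppose that sequences in these orbits are regular, and let $\operatorname{vol}$ be the uniform probability on $\mathcal O_N$. MILE has precision $\mathcal E(\bar R)$ throughout the orbit, while perfect prediction of $\mu$ gives $\mathcal E(0)$. We say that a procedure *closes a fraction $\gamma$ of the gap* on measurable sets $\mathcal A_N\subset\mathcal O_N$ if, uniformly on these sets,
$$
1/\hat V\ge(1-\gamma)\mathcal E(\bar R)+\gamma\mathcal E(0)-o_p(1).
$$

**Theorem 5:** Let $0<\gamma<1$.

(A) If a valid procedure closes a fraction $\gamma$ of the gap on $\mathcal A_N$, then $\limsup_N\operatorname{vol}(\mathcal A_N)^{2/N}\le1-\gamma$.

(B) Some valid procedure does so on sets with $\operatorname{vol}(\mathcal A_N)^{2/N}\to1-\gamma$, and is nowhere asymptotically less precise than MILE.

The exponent does not depend on $\rho$, $T$, or $\Lambda$. Le Cam (1953) and Kock and Preinerstorfer (2021) show, in other settings, that sets of improvement are small. Theorem 5 gives the exact exponential size in ours. Its proof uses random coding, and is related to the tradeoff between coding rate and mean squared error in Bustin and Shamai (2013).

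It follows that no procedure is efficient everywhere. A constant rule attains $\mathcal E(0)$ at any chosen sequence of effects, but no procedure improves on MILE over most of an orbit. The exceptional sets still matter, because skewed, sparse, and clustered effects lie in exponentially small parts of the sphere.

### 6.2 Dependent Random Effects

Suppose that units are ordered, say by location. Let $(\mu_i,y_{i,1})_{i\in\mathbb Z}$ be stationary, ergodic, and independent of the errors, with $0<\lambda^*=E\mu_0^2<\infty$. Take $X$ absent and include $y_1$ in the design, so that no separate moment condition on $y_{i,1}$ is needed. Define
$$
r^*=E\Big(\mu_0-E\big[\mu_0\mid(s_j,y_{j,1})_{j\in\mathbb Z}\big]\Big)^2 .
$$

**Corollary 6:** (A) Every valid procedure satisfies $1/\hat V\le\mathcal E_0+\kappa(\lambda^*-r^*)+o_p(1)$.

(B) A single valid procedure attains equality for every such process and every $\theta$.

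For i.i.d. units, $r^*$ is the error in predicting $\mu_0$ from $(s_0,y_{0,1})$, as in the mixture literature. Dependence can reduce it substantially. For example, let $\mu_i$ be a centered Gaussian AR(1) process with coefficient $\phi$, independent of $y_1$. Treating the effects as i.i.d. gives no gain over MILE, because their marginal distribution is normal. The Wiener smoothing formula gives instead
$$
r^*=\lambda^*\Big[(1+\lambda^*)^2+\frac{4\lambda^*\phi^2}{1-\phi^2}\Big]^{-1/2}.
$$
At $\rho=1$, $\lambda^*=1/4$, and $\phi=0.95$, the asymptotic variance of MILE is about $3.5$ times the bound.

### 6.3 Unobserved Initial Conditions

Barbosa and Moreira (2017, Section 6.1) also extend (1) to $t=0$ and treat the unobserved $y_{i,0}$ as a second incidental parameter. This is a case of (3) with $J=2$. A procedure valid in that model need not be valid conditionally on $y_1$, so it might be expected to be more precise.

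**Corollary 7:** Let $T\ge3$ and let $\Theta$ exclude $\rho=0$ and $\rho=1$. For any distributions of $(y_0,\eta)$ allowed in Theorem 2, the bound in the extended model is attained by a procedure that is valid conditionally on $y_1$.

Hence the robustness of conditioning has no first-order cost in this comparison. Unless validity is given up for some initial conditions, the first observation matters only as a predictor of the effect.

## 7 Conclusion

Efficient inference in short Gaussian panels reduces to estimating normal means. Lancaster's score does not shrink the effects, MILE shrinks them toward zero, and the conditional MILE shrinks them toward a multiple of the first observation. Any better prediction gives a more precise valid procedure, and every valid procedure is matched in this way.

The results are asymptotic in $N$ and assume normal errors. In the dynamic panel they exclude the singular points where $\mathcal E_0=\lambda=0$, such as the driftless random walk. The rules in Theorem 4 come from a minimax argument and need not be easy to compute. We have not studied the finite-sample performance of the estimator in Section 5.

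## Appendix: Proofs

On a compact subset of $\mathcal S$, there is an $\varepsilon_0>0$ such that $\mathcal I(R)$ is uniformly positive definite for $0\le R\le\bar R+\varepsilon_0I$. On this compact range of $(\theta,\Gamma,R)$, the function $\mathcal E$ is positive, bounded, and uniformly continuous. By (6), $R(d)$ lies in this range with probability tending to one. We use these facts without further comment.

### Proof of Lemma 1

(A) Here $a_h=h_1a$, $b_h=h_1b$, $G_h=h_1G+(h_2/\sigma)I$, and $L_h=0$. Minimizing (4) over $h_2$ removes the trace of $G$, so
$$
\mathcal E(r)=\Big\{\tfrac12\|G+G'\|^2-\frac{2f^2}{T-1}+\|a+b\|^2\Big\}+\|a\|^2\lambda-\|b\|^2r .
$$
Since $\operatorname{tr}F^2=0$,
$$
\operatorname{tr}(FF')=\tfrac12\|F+F'\|^2=2f^2+\|a+b\|^2+\tfrac12\|G+G'\|^2 .
$$
The term in braces is therefore $\mathcal E_0$. Time reversal maps $F$ to $F'$ and fixes $v$, so $\|a\|=\|b\|$. The first two entries of $Fv$ differ, so $a\ne0$.

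The term in braces is nonnegative. It vanishes exactly when $a+b=0$ and $G+G'$ is a multiple of the identity, that is, when $F+F'\in\operatorname{span}\{I_T,1_T1_T'\}$. This matrix has zero diagonal and off-diagonal entries $\rho^{|j-k|-1}$. The condition is thus $T=2$ or $\rho=1$.

(B) We have $\lambda-\bar R\ge\lambda^2/(1+\lambda)$, and (4) is positive when $h_1=0\ne h_2$. Hence $\mathcal I(\bar R)$ is positive definite.

Put $\psi=\sigma^2\lambda/T$. Then $N^{-1}\sum_iz_iz_i'$ is within $O_p(N^{-1/2})$ of $D^{-1}(\sigma^2I+\psi11')D'^{-1}$. This is a proper function of $(\theta,\psi)\in\bar\Theta\times[0,\infty)$. Minimum distance gives the required $\check\theta$ if the function is injective and has an injective derivative on $\mathcal S$.

Suppose two parameter values give the same matrix, and put $\delta=\rho-\rho_*$. Then
$$
(I+\delta F)(\sigma^2I+\psi11')(I+\delta F)'=\sigma_*^2I+\psi_*11' .
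$$
The $(1,2)$ entry gives $\psi_*=\psi+\delta(\sigma^2+\psi)$. Equality of the first two diagonal entries gives $\delta(\psi+\psi_*)=0$. If $\delta\ne0$, then $\psi=\psi_*=0$ and so $\delta\sigma^2=0$, a contradiction. Thus $\delta=0$ and the two values coincide.

A null direction of the derivative must move $\rho$. It therefore requires $F(\sigma^2I+\psi11')$ plus its transpose to lie in $\operatorname{span}\{I,11'\}$. The first two diagonal entries of that matrix are $0$ and $2\psi$. This forces $\psi=0$ and then $\mathcal E_0=0$, which is excluded. ∎

### Four Auxiliary Lemmas

**Lemma 8:** In the setting of Theorem 2, put $\xi=\mu-m$ and $\Omega=\operatorname{Var}(\operatorname{vec}\mu\mid s)$. Then $E\|\Omega\|^2\le9(NJ)^{3/2}$. Consequently, $Z'\xi=o_p(N)$ for any $s$-measurable vector $Z$ with $\|Z\|^2=O_p(N)$.

*Proof.* Vectorize, and put $n=NJ$ and $e=s-\mu$. Let $q$ be the density of $s$ and $\varphi=\log q$. Differentiation gives
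$$
\nabla\varphi=-E[e\mid s],\qquad\nabla^2\varphi=\Omega-I,\qquad\Delta q/q=E[\|e\|^2-n\mid s].
$$
Integrate the identity $\|\nabla^2\varphi\|^2=\frac12\Delta\|\nabla\varphi\|^2-\nabla\varphi\cdot\nabla\Delta\varphi$ against $q$, by parts. Boundary terms vanish because $\mu$ has bounded support. Using $\Delta\varphi=\Delta q/q-\|\nabla\varphi\|^2$, and then the Jensen and Cauchy–Schwarz inequalities,
$$
E\|\Omega-I\|^2=E\Big(\frac{\Delta q}{q}\Big)^2-\frac12E\Big[\frac{\Delta q}{q}\|\nabla\varphi\|^2\Big]\le2n+\frac12\sqrt{2n(n^2+2n)} .
$$
The first claim follows from $\|\Omega\|^2\le2\|\Omega-I\|^2+2n$. For the second, $E[\|Z'\xi\|^2\mid s]\le J\|Z\|^2\|\Omega\|=O_p(N^{7/4})$. ∎

**Lemma 9:** Let $\theta_1=\theta_0+h$, with $\theta_0$ in a compact set and $h\to0$. Suppose that $s_i(\theta_1)\sim N(\nu_i,\Psi)$ and $w_i(\theta_1)\sim N(0,I)$ are independent, where $\Psi=I+O(\|h\|)$. Write $c=c(\theta_0,\theta_1)$ and $l=l(\theta_0,\theta_1)$. Then
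$$
s_i(\theta_0)\sim N(c\nu_i+lx_i,\ c\Psi c'+\bar b'\bar b),\qquad w_i(\theta_0)\mid s_i(\theta_0)\sim N\big(B_1s_i(\theta_0)-B_2\nu_i+B_3x_i,\ \Sigma\big).
$$
The coefficient matrices do not depend on $i$ or $\nu$, and $\bar b$ does not depend on $\Psi$. Up to $O(\|h\|^2)$,
$$
\bar b=B_2=b_h,\qquad B_1=a_h+b_h,\qquad B_3=L_h,\qquad\Sigma=I+G_h+G_h' .
$$

*Proof.* By the definition in (3),
$$
\begin{pmatrix}s_i(\theta_0)\\w_i(\theta_0)\end{pmatrix}=\begin{pmatrix}c&\bar b'\\\bar a&I+\bar G\end{pmatrix}\begin{pmatrix}s_i(\theta_1)\\w_i(\theta_1)\end{pmatrix}+\begin{pmatrix}l\\\bar L\end{pmatrix}x_i .
$$
Here $c-I$ and $l$ are $O(\|h\|)$, and $(\bar a,\bar b,\bar G,\bar L)=(a_h,b_h,G_h,L_h)+O(\|h\|^2)$. The covariance of $w_i(\theta_0)$ with $s_i(\theta_0)$ is
$$
\bar a\Psi c'+(I+\bar G)\bar b=a_h+b_h+O(\|h\|^2).
$$
The normal regression formula gives the result. ∎

**Lemma 10:** Take a regular sequence $(\theta_N,\nu_N)$, and change the variance of $s_i(\theta_N)$ from $I$ to $\Psi_N=I+O(N^{-1/2})$. The $t$-ratio $Z_N$ of a valid procedure still converges to $N(0,1)$.

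*Proof.* Put $W_N=(2\sqrt N)^{-1}\sum_i[(s_i-\nu_i)(s_i-\nu_i)'-I]$. Every subsequence has a further subsequence on which $\sqrt N(\Psi_N-I)$ converges and, under variance $I$, $(Z_N,W_N)\to_d(Z,W)$.

For symmetric $H_N\to H$, the log-likelihood ratio of variance $I+H_N/\sqrt N$ against $I$ is $\operatorname{tr}(HW_N)-\|H\|^2/4+o_p(1)$. Let $\chi$ be bounded and continuous. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the expectation of $\chi(Z_N)$ under this variance converges to
$$
E\big[\chi(Z)\exp\big(\operatorname{tr}(HW)-\|H\|^2/4\big)\big].
$$
This is real analytic in $H$, because $W$ is normal.

If $H\ge0$, variance $I+H/\sqrt N$ is obtained by adding independent $N(0,H/\sqrt N)$ vectors to the effects. This changes $\Gamma$ by $o_p(1)$, so validity implies that the limit is $\int\chi\,d\Phi$. The cone $H\ge0$ has nonempty interior. The limit is therefore $\int\chi\,d\Phi$ for every symmetric $H$. ∎

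**Lemma 11:** Suppose that $N\times J$ matrices $s$ and $\hat m$ satisfy $\|\hat m\|^2=O_p(N)$,
$$
(s-\mu)'[s-\mu:\mu:X]/N=[I:0:0]+o_p(1),\qquad[s:X:\hat m]'(\mu-\hat m)=o_p(N).
$$
Let $R$ be the loss matrix of $\hat m$, and put $g_i=(a_h+b_h)s_i-b_h\hat m_i+L_hx_i$. Then
$$
\tfrac12\|G_h+G_h'\|^2+N^{-1}\sum_i\|g_i\|^2=h'\mathcal I(R)h+o_p(1).
$$

*Proof.* Average the squared norms on both sides of
$$
g_i-b_h(\mu_i-\hat m_i)=(a_h+b_h)(s_i-\mu_i)+(a_h\mu_i+L_hx_i).
$$
The cross product on each side is $o_p(1)$. ∎

### Proof of Theorem 2

(A) We have $R(m)=\xi'M_{[s:X:m]}\xi/N$. Apply Lemma 8 to $\sqrt N$ times each vector of an orthonormal basis for the columns of $[s:X:m]$.

(B) Let $\mathbb P$ be the true joint law. Fix $h$ with $h_1=1$ and a number $t>0$. Put $\delta=t/\sqrt N$ and $\theta_N'=\theta_N+\delta h$. Below, $s$ and $w$ are evaluated at $\theta_N$.

*Step 1: an alternative that leaves the law of $s$ unchanged.* Define $\mathbb Q$ by drawing $\mu\sim\Pi_N$ and generating the data as in Lemma 9, with $(\theta_0,\theta_1)=(\theta_N,\theta_N')$ and
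$$
\nu_i=c^{-1}(\mu_i-lx_i),\qquad\Psi=c^{-1}(I-\bar b'\bar b)c'^{-1}.
$$
Then $(\mu,s)$ has the same law under $\mathbb Q$ as under $\mathbb P$. Replacing $\mu$ by $\nu$ changes $\Gamma$ by $o(1)$. Lemma 10 thus applies uniformly in $\mu$ and gives
$$
\sqrt N(\hat\rho-\rho_N-\delta)/\hat V^{1/2}\to_dN(0,1)\quad\text{under }\mathbb Q. \tag{7}
$$

*Step 2: removing the unpredictable shift.* Under $\mathbb Q$, given $(\mu,s)$, the $w_i$ are independent $N(\delta g_i-\delta B\xi_i,\Sigma)$. Here $B=b_h+O(\delta)$ and $\Sigma=I+\delta(G_h+G_h')+O(\delta^2)$. The vector $g_i$ equals $(a_h+b_h)s_i-b_hm_i+L_hx_i$, up to $O(\delta)$ changes in its coefficients.

Let $\bar{\mathbb Q}$ be the same law with the terms $\delta B\xi_i$ deleted. Let $\tilde\xi$ be an independent copy of $\xi$ given $s$. For the laws of the data, normal integration gives
$$
\int\Big(\frac{d\mathbb Q}{d\bar{\mathbb Q}}\Big)^2d\bar{\mathbb Q}=E\exp\Big(\delta^2\sum_i\xi_i'B'\Sigma^{-1}B\tilde\xi_i\Big).
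$$
The exponent is bounded, because $\|\xi\|^2/N$ is bounded. Its second moment is $O(\delta^4E\|\Omega\|^2)=O(N^{-1/2})$ by Lemma 8. The integral therefore tends to one, and the total variation distance between the two laws of the data tends to zero.

*Step 3: the likelihood ratio.* Let $\mathcal L=\log(d\bar{\mathbb Q}/d\mathbb P)$, so that
$$
\mathcal L=\tfrac12\sum_i\big[\|w_i\|^2-(w_i-\delta g_i)'\Sigma^{-1}(w_i-\delta g_i)-\log\det\Sigma\big].
$$
Under $\mathbb P$, the $w_i$ are standard normal and independent of $(\mu,s)$. Expanding $\Sigma$, and using Lemmas 8 and 11 and part (A),
$$
E[\mathcal L\mid\mu,s]=-\tfrac{t^2}{2}\,h'\mathcal I(R(m))h+o_p(1),\qquad\operatorname{Var}(\mathcal L\mid\mu,s)=t^2\,h'\mathcal I(R(m))h+o_p(1). \tag{8}
$$

*Step 4: a contradiction.* Suppose that, along a subsequence, $1/\hat V>\mathcal E(R(m))+3\varepsilon$ with probability bounded away from zero.

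Cover the compact range of $(\theta,\Gamma,R)$ by finitely many cells. By continuity, they can be chosen so that each has a direction $h$, with $h_1=1$, and a number $e_0>0$ satisfying
$$
h'\mathcal I(R)h\le e_0\le\mathcal E(R)+2\varepsilon\quad\text{throughout the cell.}
$$
Along a further subsequence, one cell contains $(\theta_N,\Gamma,R(m))$ while $1/\hat V>e_0+\varepsilon$, with probability at least some $p_0>0$. Use the direction $h$ of this cell in Steps 1–3.

Choose $z$ with $2\Phi(-z)<p_0/4$ and $e_0/z^2<p_0/4$. Consider the observable event
$$
\mathcal B=\big\{1/\hat V>e_0+\varepsilon,\ \ \sqrt N|\hat\rho-\rho_N|\le z\hat V^{1/2}\big\}.
$$
Validity, (8), and Chebyshev's inequality give, for large $N$,
$$
\mathbb P\big(\mathcal B\cap\{\mathcal L\ge-t^2e_0/2-zt\}\big)\ge p_0/2 .
$$
By Step 2, it follows that $\liminf\mathbb Q(\mathcal B)\ge(p_0/2)\exp(-t^2e_0/2-zt)$.

On $\mathcal B$, the statistic in (7) has absolute value at least $t\sqrt{e_0+\varepsilon}-z$. Hence
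$$
\tfrac{p_0}{2}\exp(-t^2e_0/2-zt)\le2\Phi\big(z-t\sqrt{e_0+\varepsilon}\big).
$$
The constants $p_0$, $e_0$, and $z$ do not depend on $t$. The inequality fails for large $t$.

(C) Steps 1–4 are unchanged if $h$ is replaced by $-h$ and $\rho_N+\delta$ by $\rho_N-\delta$. Pass to a subsequence with $\theta_N\to\theta$, and choose the sign so that $f_h\le0$ at $\theta$. Then $\sqrt N(\Psi-1)\to-2f_h\ge0$. Up to a vanishing error in total variation, $\mathbb Q$ is now a mixture of laws in the model at $\theta_N'$. A conservative procedure thus satisfies the two tail bounds used in Step 4. ∎

### Proof of Theorem 3

Fix a regular sequence. Given the data, the probability that $\check\theta$ and $\theta_N$ are rounded to different points is at most $\min(1,\|\check\theta-\theta_N\|_1/\ell_N)=o_p(1)$. We may therefore replace $\tilde\theta$ by the rounding of $\theta_N$ and condition on $\upsilon$.

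Then $h=\theta_N-\tilde\theta$ is nonrandom, with $\|h\|\le\sqrt p\,\ell_N/2$. Lemma 9 applies with $(\theta_0,\theta_1)=(\tilde\theta,\theta_N)$, $\nu=\mu$, and $\Psi=I$. In particular, the rows of $\tilde s$ have variance $V=cc'+\bar b'\bar b=I+O(\ell_N)$, and $\|E\tilde s-\mu\|=O(\log N)$.

*Step 1: the fitted effects.* The covariance of $s_i^-$ with $s_i^+$ is $V-I$. Hence $\|E[s^-\mid s^+]-\mu\|=O_p(\log N)$. Given $s^+$, the rows of $s^-$ are independent with variance $O(\epsilon_N^{-2})$.

The matrix $P$ depends only on $s^+$ and independent randomization. Its rank is $O(N^{1/4}\log^{2p}N)$. Therefore
$$
\|\hat m-P\mu\|=O_p(N^{1/8+1/3}\log^pN)=O_p(N^{1/2-1/25}).
$$
For any $Z$ in the range of $P$, we have $Z'(\hat m-\mu)=Z'(\hat m-P\mu)$. Since $\tilde s=s^+-\epsilon_N\zeta$, this gives
$$
[\tilde s:X:\hat m]'(\hat m-\mu)=O_p(N^{1-1/25}). \tag{9}
$$
The loss matrix of $\hat m$ is $\hat R+o_p(1)$, where $\hat R=\mu'(I-P)\mu/N$. Lemma 11 yields
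$$
\hat{\mathcal I}=\mathcal I(\hat R)+o_p(1). \tag{10}
$$

*Step 2: precision.* For large $N$, the point $\vartheta=[\theta_N]$ is among those used, and $\vartheta-\theta_N=o(N^{-1/2})$. Thus $\|Es^\vartheta-\mu\|\to0$. The rows of $s^\vartheta$ are independent normal with variance $I+o(N^{-1/2})$, because $\epsilon_N^2+\ell_N^2=o(N^{-1/2})$. The law of $s^\vartheta$ is therefore within $o(1)$, in total variation, of that of $s(\theta_N)$.

The range of $P$ contains the columns of $[s^\vartheta:X:d_\vartheta(s^\vartheta)]$. Hence $\hat R$ is at most $R(d_\vartheta)$ evaluated at $s^\vartheta$. With (6) and (10), this proves (B). It also shows that the eigenvalues of $\hat{\mathcal I}$ are bounded away from zero and infinity with probability tending to one.

*Step 3: normality.* Condition on $\tilde s$ and all the randomization. By Lemma 9, $\tilde w_i=n_i+\Sigma^{1/2}\omega_i$, where the $\omega_i$ are independent standard normal and
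$$
n_i=g_{i,h}+b_h(\hat m_i-\mu_i)+O(\ell_N^2)(\|\tilde s_i\|+\|\mu_i\|+\|x_i\|).
$$
Also $\sum_i\|n_i\|^2=O_p(\log^2N)$. Define the vector $S^0$ by
$$
k'S^0=\sum_i[\omega_i'G_k\omega_i-\operatorname{tr}G_k+\omega_i'g_{i,k}],\qquad k\in\mathbb R^p .
$$
Substitution gives, for each fixed $k$,
$$
\begin{aligned}
k'S&=k'S^0+N\operatorname{tr}\big(G_k(\Sigma-I)\big)+\sum_ig_{i,k}'n_i+O_p(\log^2N)\\
&=k'S^0+Nk'\hat{\mathcal I}h+\sum_ig_{i,k}'b_h(\hat m_i-\mu_i)+O_p(\log^2N).
\end{aligned}
$$
By (9), the last sum is $O_p(\ell_NN^{1-1/25})=o_p(\sqrt N)$. Taking $k$ to be the first column of $\hat{\mathcal I}^{-1}$, we obtain
$$
\sqrt N(\hat\rho_d-\rho_N)=k'S^0/\sqrt N+o_p(1).
$$
The conditional variance of the leading term is $k'\hat{\mathcal I}k=\hat V_d$.

Rotate the units so that $g_{i,k}=0$ for $i>T$. This preserves the law of the $\omega_i$ and the quadratic part of $k'S^0$. Deleting the first $T$ quadratic terms changes the sum by $O_p(1)$. What remains is an exactly normal variable plus an independent sum of i.i.d. quadratic forms with bounded coefficients. The central limit theorem proves (A).

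(C) Part (B) holds uniformly in $\mu$, and hence after averaging over $\Pi_N$. Truncate $1/\hat V_d$ and $\mathcal E(R(m))$ to a large fixed interval. By (B), the expectation of their difference has a nonnegative lower limit. By Theorem 2, the positive part of the difference tends to zero in probability. The difference therefore tends to zero in probability. ∎

### Proof of Theorem 4

Fix $\varepsilon>0$ and a compact $\mathcal K\subset\mathcal S$. Let $\mathcal K'\subset\mathcal S$ be a compact neighborhood of $\mathcal K$. For each design and each $\vartheta\in\mathcal G$, choose a finite $N^{-1}$-net $\mathcal M$ in the set $\{\mu:(\vartheta,\Gamma)\in\mathcal K'\}$.

For an estimator $d$ of $\mu$, let $\varrho(d,\mu)$ be the probability under $(\vartheta,\mu)$ that at least one of two events occurs: $1/\hat V>\mathcal E(R(d))+\varepsilon$, or the loss matrix of $d$ differs from $R(d)$ by more than $\varepsilon$ in norm.

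Theorem 2 holds for arbitrary sequences. Hence there are $\pi_N\to0$ such that, for all designs, all $\vartheta$, and all distributions $\Pi$ on $\mathcal M$,
$$
\inf_d\sum_{\mu\in\mathcal M}\Pi(\mu)\varrho(d,\mu)\le\pi_N .
$$
The vectors $(\varrho(d,\mu))_{\mu\in\mathcal M}$ of randomized estimators form a convex set. If this set did not meet $\{x:\max_\mu x_\mu<\pi_N+1/N\}$, a separating hyperplane would give a distribution $\Pi$ violating the last display. So some $d_\vartheta$ satisfies $\max_{\mathcal M}\varrho(d_\vartheta,\mu)<\pi_N+1/N$.

Now let $(\theta,\Gamma)\in\mathcal K$ and $\vartheta=[\theta]$. For large $N$, there is a net point $\mu^\circ$ within $1/N$ of $\mu$. The Kullback–Leibler divergence between the laws of the data at $(\theta,\mu)$ and $(\vartheta,\mu^\circ)$ is
$$
O\big(N\|\theta-\vartheta\|^2+\|\mu-\mu^\circ\|^2\big)=o(1).
$$
The two normal means laws are also close in total variation. For given $s$, replacing $\mu^\circ$ by $\mu$ changes $R(d_\vartheta)$ by $o(1)$, and does the same to the loss matrix whenever that matrix is bounded.

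Thus (i) and the first comparison in (ii) hold uniformly on $\mathcal K$, with tolerance $2\varepsilon$. Let $\mathcal K$ exhaust $\mathcal S$ and let $\varepsilon\downarrow0$, sufficiently slowly with $N$. This gives one sequence of rules for all regular sequences. The second comparison is Theorem 3(B). ∎

### Proof of Theorem 5

Put $r=(1-\gamma)\bar R$ and $n=N-K$. By (5), the required precision is $\mathcal E(r)$.

(A) Enlarge $\mathcal A_N$ to $\mathcal A_N'$ by multiplying $M_X\mu$ by all factors in $[1-1/N,1+1/N]$. This moves $\mu$ by $o(1)$, so the precision guarantee extends to $\mathcal A_N'$.

Let $\Pi^G$ be the law $N(\mu^0,\Lambda M_X)$. Its radius and direction are independent, and the $\chi_n^2$ density near $N$ is of order $N^{-1/2}$. Hence $\Pi^G(\mathcal A_N')\ge c_0N^{-1/2}\operatorname{vol}(\mathcal A_N)$ for some $c_0>0$.

Apply Theorem 2 to $\Pi^G$ conditioned on $\mathcal A_N'$, and let $m$ be its posterior mean. Since $\kappa>0$, the first of the inequalities
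$$
\|\mu-m(s)\|^2\le N(r+\varepsilon),\qquad\|M_X(\mu-\bar Rs)\|^2\ge N(\bar R-\varepsilon) \tag{11}
$$
holds with probability tending to one. So does the second, by the law of large numbers. Under $\Pi^G$ itself, (11) therefore has probability at least $(1-o(1))\Pi^G(\mathcal A_N')$.

Under $\Pi^G$, the law of $M_X\mu$ given $s$ is $N(\bar RM_Xs,\bar RM_X)$. The second inequality in (11) bounds its density by $(2\pi\bar R)^{-n/2}e^{-N(\bar R-\varepsilon)/(2\bar R)}$. The first confines it to a ball of volume at most $(2\pi e(r+\varepsilon))^{N/2}e^{o(N)}$. Consequently,
$$
\operatorname{vol}(\mathcal A_N)\le\Big(\frac{r+\varepsilon}{\bar R}\,e^{\varepsilon/\bar R}\Big)^{N/2}e^{o(N)} .
$$
Let $\varepsilon\downarrow0$.

(B) We use the following fact (Shannon, 1959). For fixed $x\in(0,1)$, the directions in $\mathbb R^n$ whose cosine with a given direction is at least $x$ have uniform probability $(1-x^2)^{n/2}e^{o(n)}$.

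Put $\beta=r/(1-r)<\Lambda$ and
$$
M=\big\lceil e^{-\varepsilon N}\big((1+\Lambda)/(1+\beta)\big)^{N/2}\big\rceil .
$$
Draw $q_1,\dots,q_M$ independently and uniformly from the sphere of squared radius $N(\Lambda-\beta)$ in the range of $M_X$. Let $d(s)$ be the $q_j$ nearest to $M_Xs$. The cap
$$
\mathcal C_j=\{\mu\in\mathcal O_N:\|M_X\mu-q_j\|^2\le N\beta\}
$$
has cosine threshold $\sqrt{1-\beta/\Lambda}$, and hence volume $(\beta/\Lambda)^{N/2}e^{o(N)}$.

Let $\mu$ be uniform on $\mathcal C_j$. The cosine between $M_Xs$ and $q_j$ is at least $\sqrt{(\Lambda-\beta)/(1+\Lambda)}-o_p(1)$. The other points are independent of $s$. Each exceeds a threshold just below this value with probability at most $((1+\beta)/(1+\Lambda))^{N/2}e^{\varepsilon N/2}$. A union bound shows that $d(s)\ne q_j$ with probability at most some $\pi_N\to0$.

Let $\mathcal C_j^*$ be the part of $\mathcal C_j$ on which this error probability, given $\mu$ and $q_1,\dots,q_M$, is at most $\sqrt{\pi_N}$. These sets are disjoint once $\sqrt{\pi_N}<1/2$. By Markov's inequality, $E\operatorname{vol}(\mathcal C_j^*)\ge(1-\sqrt{\pi_N})\operatorname{vol}(\mathcal C_j)$. For some realization of the points, $\mathcal A_N=\bigcup_j\mathcal C_j^*$ therefore satisfies
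$$
\operatorname{vol}(\mathcal A_N)\ge e^{-\varepsilon N+o(N)}\Big(\frac{\beta(1+\Lambda)}{\Lambda(1+\beta)}\Big)^{N/2}=e^{-\varepsilon N+o(N)}(1-\gamma)^{N/2}.
$$
On $\mathcal C_j^*$, the fit $N_X\mu+q_j+r(M_Xs-q_j)$ shows that
$$
R(d)\le(1-r)^2\beta+r^2+o_p(1)=r+o_p(1).
$$
Let $\varepsilon\downarrow0$ slowly with $N$, and apply Theorem 3. Part (A) gives the matching upper bound on the volume. ∎

### Proof of Corollary 6

Enumerate the indicators $\chi_1,\chi_2,\dots$ of rational boxes in finitely many coordinates of $(s_j,y_{j,1})_{j\in\mathbb Z}$. Their span is dense in $L^2$ under every probability law. For $k\le N^{1/4}$, let entry $(i,k)$ of $d(s)$ be $\chi_k$ evaluated on the sequence centered at $i$. Set it to zero if it requires coordinates outside the sample.

The process $(\mu_i,y_{i,1},s_i)$ is ergodic, since it is built from an ergodic process and independent i.i.d. noise. For each $\varepsilon>0$, the ergodic theorem gives a fixed finite combination $\bar d$ of the columns with
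$$
\|\mu-\bar d\|^2/N\le r^*+\varepsilon+o_p(1).
$$
Theorem 3, applied conditionally on $(\mu,y_1)$, gives $1/\hat V_d\ge\mathcal E_0+\kappa(\lambda^*-r^*)-o_p(1)$. It remains to prove (A).

Let $\Pi_N$ be the law of $\mu$ given $y_1$ and the event $\lambda^*/2\le\|\mu\|^2/N\le2\lambda^*$. This event has probability tending to one. Let $m$ be the posterior mean under $\Pi_N$, and put $r_N=\|\mu-m\|^2/N$. Theorem 2 and Lemma 8 are uniform in the design and in $\Pi_N$, so their conclusions in probability hold under the actual law.

Lemma 8 gives $r_N\le\|\mu-\bar d\|^2/N+o_p(1)$, and hence $r_N\le r^*+o_p(1)$. On the other hand, $Er_N\ge r^*$, because $m$ is a function of $(s,y_1)$. Finally, $r_N\le4\lambda^*+2\|\mu\|^2/N$ is uniformly integrable. Thus $r_N\to_pr^*$, and Theorem 2 gives (A). ∎

### Proof of Corollary 7

Keep the notation of (2), and put $k=(1-\rho)\sqrt T$. The extended model has the form (3) with the same $w_i$ and with
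$$
s_i^e=\Big(\frac{y_{i,1}}\sigma,\ s_i+\frac{ky_{i,1}}\sigma\Big)',\qquad\mu_i^e=\Big(\frac{\rho y_{i,0}+\eta_i}\sigma,\ \frac{\sqrt T\eta_i}\sigma\Big)' .
$$
Its coefficients are $a_h=h_1a\,(-k,1)$ and $b_h=h_1b\,(0,1)$, and $G_h$ is unchanged. By (4), its efficiency function is
$$
\mathcal E_0+\kappa(\lambda^e-R_{22}),\qquad\lambda^e=k^2+\frac1N\sum_i(\mu^e_{i,2}-k\mu^e_{i,1})^2 .
$$
The effect in (2) is $\mu_i=\mu_{i,2}^e-ky_{i,1}/\sigma$, so $\lambda=\lambda^e+o_p(1)$. For any rule $d^e$, the entry $R_{22}(d^e)$ is the residual mean square of $\mu$ on $[s:y_1:d^e]$. In particular, $\bar R_{22}\le\lambda^e$. Since $\mathcal E_0>0$, Assumption I holds, with the preliminary estimator of Lemma 1.

Let $m^e$ be the posterior mean in the extended model. At the given $\theta_N$, it is a function of $(s,y_1)$. Apply Theorem 3 to model (2), conditionally on $y_1$, with $X$ absent and $d=[y_1:m^e]$. The resulting procedure is conditionally valid, and hence valid in the extended model. Its precision is asymptotically at least $\mathcal E_0+\kappa(\lambda^e-R_{22}(m^e))$ in distribution. Theorem 2 and the argument for Theorem 3(C) give equality up to $o_p(1)$. ∎
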